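\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}

\title{Status substitution and the emergence of caste}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent This paper adds saving to Ghiglino and Langtry's model of status substitution. Forward-looking dynasties divide their wealth between a status good and capital, which they value directly and which earns a fixed return. If social comparisons are reciprocal and the marginal utility of the status good has positive upper and lower bounds, equilibrium is unique and approaches the set of steady states on every undirected network. When the net return is positive, it generically converges to a local maximum of a function in which social payoffs enter with their sign reversed. Without reciprocity, we find a sharp threshold for the strength of substitution between two identical, segregated groups that earn a positive net return and face no individual poverty traps. Above it, any episode of discrimination leaves a permanent wealth gap in every group-symmetric equilibrium. The gap has a lower bound that does not depend on how mild or brief the episode was. Below it, the effects of mild episodes vanish.

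\medskip
\noindent \textbf{JEL:} D31, D85, D91, E21, J15 \\
\textbf{Keywords:} Social identity, social networks, conspicuous consumption, discrimination, wealth inequality
\end{abstract}

\newpage
People who are denied status often try to buy it. \citet{CHR} find that Black and Hispanic households in the U.S. spend more on visible goods than White households with the same permanent income. \citet{GL} explain this, and several other facts, by \emph{status substitution}: membership of a high-status group lowers the marginal value of one's own status consumption. They point out that the extra spending may come out of capital, so that discrimination could shape inequality in the long run, and they leave the formal analysis open. The central question is whether the damage outlasts the discrimination. If two groups have the same wages, the same returns and the same prestige from now on, do they return to equality?

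The static model suggests that they should, because both of its social forces are equalising. Conformity pulls neighbours' consumption together, and substitution makes a low-status group spend more, which restores some of its status. We show that both forces become disequalising once people can save at a positive net return. A richer group has higher status, so it feels less need to spend its advantage. What it does not spend earns interest.

We study forward-looking dynasties who divide their wealth between a status good and capital. Capital is the non-status good: it is valued directly, and it earns a fixed return.

Our first theorem describes the long run for any number of dynasties and any undirected network. It requires comparisons to be reciprocal, so that the static game has a strictly concave potential $\Phi$, and it requires the marginal utility of the status good to lie between two positive constants. Equilibrium is then unique. If the net return is negative, history does not matter. If it is positive, then for almost all labour incomes and initial wealth distributions the economy converges to a local maximum of
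\[
\text{utility from capital} \;-\; \text{a positive constant}\times\Phi .
\]
The sign on $\Phi$ is the opposite of its sign in the static game. For example, the dissonance that every agent tries to avoid enters the long-run objective as a benefit.

Our second theorem answers the question about discrimination, and does not need reciprocity. Take two identical groups with no links between them. Suppose that the net return is positive, that no dynasty would face a poverty trap on its own, and that members of a group behave alike. A single number $\Lambda$, which measures the strength of substitution, decides the outcome. If $\Lambda<1$, the effects of a mild episode of discrimination die out. If $\Lambda>1$, any episode makes its victims poorer forever, and the eventual gap is bounded below by a constant that does not depend on the episode. We call such a self-sustaining ranking of identical groups a \emph{caste} system. With reciprocity and moderate conformity, $\Lambda>1$ implies that almost every initial distribution leads to one: differences within groups vanish, while the gap between groups remains.

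Under reciprocity, we also show that conspicuous consumption amplifies permanent discrimination in the long run, that social links across groups can destabilise equality, and that cross-cutting identities protect it. Finally, we show that castes do not depend on a direct taste for capital. They also arise as stationary equilibria when people save only for future consumption and face uninsurable return risk.

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} sets out the model. Sections~\ref{sec:results} and~\ref{sec:disc} contain the two theorems. Section~\ref{sec:structure} turns to social structure, Section~\ref{sec:risk} to risk, and Section~\ref{sec:conc} concludes. Appendix~\ref{app} gives the proofs.

\section{Literature}\label{sec:lit}
The closest paper is \citet{GL}, from which we take status substitution, relative group status and prestige. Their model is static, as are the network models of \citet{GG}, \citet{IKMS}, \citet{UZ} and \citet{AEGL}. Like the last of these, we let agents compare themselves with each neighbour separately. Dynamic models without networks show how signalling can create individual poverty traps \citep{MN} and how conformism affects the distribution of wealth \citep{Mino}. That saving rates which rise with income can sustain inequality goes back at least to \citet{Bou}, and the idea that equality among identical units can be unstable is central to \citet{Mat}. In our caste results no individual is trapped: at any fixed group status, a dynasty has just one steady state.

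Leading theories of persistent group inequality rely on spillovers in human capital \citep{Lou,BLS} or on self-fulfilling stereotypes \citep{CL}. Here, group membership affects neither productivity nor beliefs, and castes form even when equilibrium is unique.

Our methods owe most to optimal growth theory. \citet{Kurz} showed that utility from wealth can give a single planner several steady states. For symmetric problems, \citet{Mag}, \citet{MS} and \citet{DM} tie local stability to properties of the steady-state equations, and our local analysis follows theirs. Globally, concave programmes can have very complicated dynamics \citep{BM86}. \citet{BM88,BM95} give acyclicity conditions that rule this out, and our use of a value function as a Lyapunov function comes from that work; see also \citet{HS}. The potential is that of \citet{MoS}, and \citet{BKD} use potentials and eigenvalues to study stability in static network games.

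We add three things. The first is an identity that puts every reciprocal status game with saving into the acyclic class, with the sign of the potential reversed when the net return is positive. The second is convergence to a stable outcome from almost every initial distribution. The third is the caste threshold, which holds even when the equilibrium solves no planning problem.

\section{Model}\label{sec:model}
\paragraph{Agents and endowments.} Time is $t=0,1,\dots$. There are $J$ dynasties, split equally between two identity groups $A$ and $B$. Dynasty $j$ has identity $\theta_j$, labour income $y_j>0$ and initial capital $k_{j,-1}\ge0$. The network is a non-negative matrix $G$ with zero diagonal, and $\bar G$ is its largest row sum.

\paragraph{Consumption and saving.} In each period $j$ chooses status consumption $x_{jt}\ge0$ and capital $k_{jt}\ge0$ subject to
\begin{equation}\label{eq:budget}
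x_{jt}+k_{jt}=y_j+Rk_{j,t-1}.
\end{equation}
The gross return is $R>0$, with $R\neq1$. The discount factor is $\delta\in(0,1)$, with $\delta R<1$.

\paragraph{Group status.} Let $\bar x_\theta$ be average status consumption in group $\theta$, and let $P_\theta>0$ be its prestige. Its status is $Y_\theta=(\bar x_\theta+P_\theta)/(\bar x_{-\theta}+P_{-\theta})$. Discrimination against $B$ means that $P_A>P_B$.

\paragraph{Preferences.} Dynasty $j$ maximises $\sum_t\delta^tu_{jt}$, where
\begin{equation}\label{eq:prefs}
u_j=\underbrace{h_j(x_j)+s(Y_{\theta_j})\,x_j}_{\text{Intrinsic utility and status}}
-\underbrace{\textstyle\sum_\ell G_{j\ell}\,d(x_j-x_\ell)}_{\text{Dissonance}}
+\underbrace{v_j(k_j)}_{\text{Capital}}.
\end{equation}
The function $s$ is $C^1$ and bounded, with $\inf s>0$. Status substitution is the assumption that $s'<0$. The other functions are $C^2$. We take $h_j$ to be non-decreasing and concave on $[0,\infty)$, and $d$ to be even and convex. On $(0,\infty)$ we have $v_j'>0>v_j''$, with $v_j'(0+)=\infty$ and $v_j'(\infty)=0$. A direct benefit from $Y_{\theta_j}$ could be added without affecting choices.

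\paragraph{Information, Timing, Solution Concept.} Dynasties have perfect foresight. Each takes as given the paths of group status and of other dynasties' consumption. An \emph{equilibrium} is a profile of feasible plans with finite payoffs, each optimal given the paths that the profile generates. A \emph{steady state} is a capital vector at which staying put is an equilibrium. It is \emph{stable} if equilibria that start close to it stay close and converge to it.

\subsection{Machinery \& Assumptions}
The marginal utility of the status good to $j$ is
\[
\lambda_j(x)=h_j'(x_j)+s(Y_{\theta_j})-\textstyle\sum_\ell G_{j\ell}\,d'(x_j-x_\ell).
\]

\begin{defn}[Reciprocal game]\label{def:rec}
The game is reciprocal if $\lambda=\nabla\Phi$ for a $C^2$ function $\Phi$ on $\mathbb R^J_+$ with negative definite Hessian, and there are constants such that $0<\underline\lambda\le\lambda_j(x)\le\bar\lambda$ for all $j$ and $x$.
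\end{defn}

The main content is that $j$'s effect on $\ell$'s marginal utility equals $\ell$'s effect on $j$'s. The following conditions are sufficient (Lemma~\ref{lem:pot}). We impose them only where we say so.

\begin{ass}\label{ass:rec}
(i) $G$ is symmetric. (ii) $s'(1/Y)=Y^3s'(Y)$ for all $Y$. (iii) $h_j''<0$ for all $j$, and $\bar G\sup|d'|<\inf s$.
\end{ass}

Part (ii) determines the slope of $s$ below $Y=1$ from its slope above. An example is $s(Y)=s_0+s_1/(1+Y)^2$ with $s_0,s_1>0$. If status is absolute, so that $Y_\theta=\bar x_\theta+P_\theta$, parts (i) and (iii) suffice for any number of groups of any size.

Let $\hat x(k)=y+(R-1)k$ be the consumption that keeps capital constant at $k$. Write $V(k)=\sum_jv_j(k_j)$ and $\kappa=(R-1)(1-\delta R)$.

\begin{defn}[Long-run potential]
In a reciprocal game, the long-run potential on $\mathcal K=\{k\ge0:\hat x(k)\ge0\}$ is
\begin{equation}\label{eq:psi}
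\Psi(k)=V(k)-\frac{1-\delta R}{R-1}\,\Phi\big(\hat x(k)\big).
\end{equation}
A steady state is \emph{regular} if the Hessian of $\Psi$ is non-singular there.
\end{defn}

\subsection{Discussion}
\paragraph{Capital.} \citet{GL} motivate their quadratic cost by a two-good model with a budget constraint, and suggest that the second good may be savings or physical or human capital. We use that two-good model directly. Housing, health and education are all valued for themselves and also raise future resources. Like them, we hold prices fixed.

\paragraph{Dissonance.} If $d$ is quadratic and each row of $G$ sums to one, marginal dissonance is proportional to the gap between $x_j$ and the neighbours' weighted average, as in their model. Theorem~\ref{thm:caste} allows this. Assumption~\ref{ass:rec} allows $d$ to be quadratic only up to a cap on its slope, so that more of the status good is always desirable.

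\section{Results}\label{sec:results}
We begin with the long run under constant prestige. The result uses social payoffs only through their concavity in own consumption and through $\lambda$, so it is not tied to the form~\eqref{eq:prefs}.

\begin{thm}[Reversal]\label{thm:main}
In a reciprocal game there is a unique equilibrium from every initial capital vector.
\begin{itemize}
\item[(i)] If $R<1$, capital converges to the unique maximiser of $\Psi$.
\item[(ii)] If $R>1$, the steady states are the critical points of $\Psi$. Capital is bounded, and its limit points form a connected set of steady states, at which $\Psi$ is at least its initial value.
\item[(iii)] If $R>1$, a regular steady state is stable if it is a local maximum of $\Psi$. Otherwise it is a limit point only for a set of initial capital vectors of Lebesgue measure zero.
\item[(iv)] If $R>1$, then for almost every $y$ all steady states are regular. Whenever they are, capital converges to a strict local maximum of $\Psi$ from almost every initial vector.
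\end{itemize}
\end{thm}

In a one-period game, equilibrium maximises $V+\Phi$ subject to the budget constraints. When $R<1$, the long-run potential also puts positive weight on $\Phi$, and it is strictly concave. When $R>1$, the weight is negative and $\Psi$ is a concave function plus a convex one. Diminishing marginal utility of capital pulls dynasties together. Everything that makes $\Phi$ more concave pushes them apart, and conformity and substitution both do so.

The reason is that a dynasty can consume more than $\hat x$ today only by running down capital, and with $R>1$ that lowers what it can sustain afterwards. Pressure to spend therefore ends in lower spending. Formally, the proof shows that along any bounded feasible path in $\mathcal K$,
\begin{equation}\label{eq:identity}
\sum_{t\ge0}\delta^t\big[\Phi(x_t)+V(k_t)\big]
=\frac{R\,\Phi(\hat x(k_{-1}))}{R-1}+\sum_{t\ge0}\delta^t\big[\Psi(k_t)-D(k_{t-1},k_t)\big],
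\end{equation}
where $D\ge0$ vanishes exactly when capital does not change. So society behaves like a planner who values $\Psi$ and pays a cost to move. Reciprocity cannot simply be dropped from the theorem.

\begin{rem}\label{rem:cycle}
There is an economy with six identical dynasties and $R>1$ that satisfies Assumption~\ref{ass:rec}, except that $G$ is directed, and that has a non-constant periodic equilibrium.
\end{rem}

\section{The effects of discrimination}\label{sec:disc}
To isolate the role of status, we remove every other reason for the groups to differ.

\begin{defn}[Identical dynasties]\label{def:ident}
Dynasties are identical if they share $y$, $h$ and $v$, both groups have baseline prestige $P$, $R>1$, and
\[
\phi(k):=|v''(k)|-\kappa\,|h''(\hat x(k))|>0\quad\text{for all }k>0.
\]
Groups are \emph{segregated} if $G$ has no links between them.
\end{defn}

The condition on $\phi$ rules out individual poverty traps, and it always holds if $h$ is linear. It makes $v'(k)-(1-\delta R)h'(\hat x(k))$ strictly decreasing. So there is a unique $k^*$ with
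\[
v'(k^*)=(1-\delta R)\big[h'(x^*)+s(1)\big],\qquad x^*=\hat x(k^*).
\]
We call the steady state in which everyone holds $k^*$ \emph{equality}. Define
\begin{equation}\label{eq:Lambda}
\Lambda=\frac{2\kappa\,|s'(1)|}{(x^*+P)\,\phi(k^*)}.
\end{equation}
Let $\sigma=|s'(1)|/s(1)$ be the elasticity of the marginal value of status consumption with respect to group status, and let $\gamma=k^*|v''(k^*)|/v'(k^*)$. If $h=0$, then
\[
\Lambda=\frac{2\sigma}{\gamma}\cdot\frac{(R-1)k^*}{x^*+P}.
\]
So $\Lambda$ is large when substitution is strong and capital income pays for much of a group's status. With logarithmic $v$ and $\sigma=1$, for example, $\Lambda>1$ when capital income exceeds half of $x^*+P$.

\paragraph{Temporary discrimination.} Start at equality. An \emph{episode} of length $T$ is a prestige path with $P_{At}\ge P_{Bt}>0$ for $t<T$, strictly at some date, and $P_{At}=P_{Bt}=P$ for $t\ge T$. An equilibrium is \emph{group-symmetric} if all members of a group follow the same plan. Let $\Delta_t=k_{At}-k_{Bt}$ be the wealth gap.

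\begin{thm}[Caste]\label{thm:caste}
Suppose dynasties are identical and groups are segregated. For every episode a group-symmetric equilibrium exists, and the following hold in all such equilibria.
\begin{itemize}
\item[(i)] $\Delta_t>0$ for all $t\ge T-1$.
\item[(ii)] If $\Lambda>1$, there is $\underline\Delta>0$, independent of the episode and the equilibrium, such that $\Delta_t\ge\underline\Delta$ for all large $t$.
\item[(iii)] If $\Lambda<1$, then for each $T$ there is $\varepsilon>0$ such that $\Delta_t\to0$ geometrically whenever all prestige levels are within $\varepsilon$ of $P$.
\end{itemize}
\end{thm}

The network may be directed, and $s$ need not satisfy Assumption~\ref{ass:rec}. If that assumption does hold, the group-symmetric equilibrium is the only equilibrium.

Over the course of the episode, group $B$ spends more than group $A$ on the status good in present value, as the static model predicts. It ends the episode poorer. From then on, the wealth gap does the work that prestige did: it lowers $B$'s status, which raises $B$'s marginal value of spending relative to saving. When $\Lambda>1$ this outweighs the usual tendency of the poor to catch up, and small gaps grow. Both groups foresee all of this.

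\paragraph{Arbitrary starting points.} With reciprocity we can allow any initial distribution. No discrimination is needed at all.

\begin{prop}\label{prop:all}
Suppose dynasties are identical, groups are segregated, prestige is $P$ throughout, Assumption~\ref{ass:rec} holds and $\Lambda>1$. Suppose conformity is moderate: $2\kappa\bar G\sup d''<\phi(k)$ whenever $\underline\lambda\le v'(k)/(1-\delta R)\le\bar\lambda$. Then there is $\underline\Delta>0$ such that, from almost every initial capital vector, differences in capital within each group converge to zero, and one group eventually stays ahead of the other by at least $\underline\Delta$.
\end{prop}

So all long-run inequality is inequality between groups. An unanticipated, one-off redistribution can change which group ends on top, but it restores equality only if it hits a set of measure zero.

\paragraph{Permanent discrimination.} The next result allows dynasties to differ in $y_j$, $h_j$ and $v_j$.

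\begin{prop}\label{prop:perm}
Suppose groups are segregated, Assumption~\ref{ass:rec} holds and $R>1$. At any regular stable steady state, a small permanent increase in $P_A$ raises average capital and average status consumption in $A$, and lowers both in $B$. Status $Y_A$ rises by more than the direct effect of prestige.
\end{prop}

This confirms the conjecture of \citet{GL} that discrimination reduces its victims' capital. But the effect on consumption is the reverse of their static result. There, conspicuous consumption partly offsets discrimination. In the long run it amplifies it.

\section{The effects of social structure}\label{sec:structure}
\citet{GL} close by asking about integration and about multiple identities. To study both, allow links across groups and let there be $M$ ways of dividing society into two halves. Division $m$ is described by a vector $\xi^m\in\{-1,1\}^J$. Each half has prestige $P$, and its status is measured against the other half. In~\eqref{eq:prefs}, replace $s(Y_{\theta_j})$ by the average of $s$ over $j$'s $M$ groups.

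Let $L=\operatorname{diag}(G\mathbf 1)-G$ be the network Laplacian, and let $\beta=\kappa d''(0)/\phi(k^*)$.

\begin{prop}\label{prop:structure}
Suppose dynasties are identical and Assumption~\ref{ass:rec} holds. Let $\Lambda^*$ be the largest eigenvalue of
\[
\beta L+\frac{\Lambda}{MJ}\sum_{m}\xi^m(\xi^m)^\top .
\]
Equality is stable if $\Lambda^*<1$ and is not stable if $\Lambda^*>1$. Moreover:
\begin{itemize}
\item[(i)] Strengthening a link never lowers $\Lambda^*$. If $M=1$ and the average dynasty has links of total weight $\omega$ to the other group, then $\Lambda^*\ge\Lambda+2\beta\omega$.
\item[(ii)] If $\beta=0$, then $\Lambda^*$ is $\Lambda/M$ times the largest eigenvalue of the correlation matrix of the divisions. It equals $\Lambda$ when they coincide and $\Lambda/M$ when they are uncorrelated.
\end{itemize}
\end{prop}

Links across groups press the poorer group to spend more and the richer group to spend less. This narrows the gap in consumption at the expense of the gap in capital, and it can destabilise an equality that was stable under segregation. The conclusion relies on there being one status good and no spillovers in productivity. Cross-cutting identities work in the other direction, as in the sociological argument of \citet{BS}. A wealth gap along one division then affects only a small part of anyone's status.

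\section{Risk and mobility}\label{sec:risk}
Finally, we remove the direct utility from capital. Each group is now a continuum of dynasties, with no labour income and no dissonance. A dynasty divides its wealth $w>0$ among ordinary consumption $c$, status consumption $x$ and capital $k$. Its period utility is $c^{1-\gamma}/(1-\gamma)+s(Y)x$ with $\gamma>1$. Next period's wealth is $\tilde Rk$, where $\tilde R$ takes finitely many positive values and is i.i.d.\ across dates and dynasties. Let $\zeta=(\delta\,\E\tilde R^{1-\gamma})^{1/\gamma}$, which is the saving rate without a status good \citep{LS}. Assume
\begin{equation}\label{eq:risk}
\delta\,\E\tilde R<1,\qquad \zeta<1,\qquad \E\log(\zeta\tilde R)>0 .
\end{equation}
For example, these hold if $\gamma=3$, $\delta=0.94$ and $\tilde R$ is equally likely to be $0.84$ or $1.26$. A \emph{stationary equilibrium} consists of constant group statuses and invariant wealth distributions that generate them under optimal choices.

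\begin{prop}\label{prop:risk}
Under~\eqref{eq:risk} there are constants $\bar w,\chi>0$ such that the following hold.
\begin{itemize}
\item[(i)] A group with constant status $Y$ has a unique invariant wealth distribution, which is a fixed non-degenerate distribution scaled by $s(Y)^{-1/\gamma}$. Almost surely, each member reaches the group's highest capital level infinitely often.
\item[(ii)] A member with wealth $w$ spends $\max\{w-\bar w\,s(Y)^{-1/\gamma},0\}$ on the status good. The stationary average is $\chi\,s(Y)^{-1/\gamma}$.
\item[(iii)] Let both groups have prestige $P$, and let $\bar x=\chi s(1)^{-1/\gamma}$. If $\frac{2\sigma}{\gamma}\cdot\frac{\bar x}{\bar x+P}>1$, there is a stationary equilibrium in which $A$ has higher status than $B$ and is richer at every quantile.
\end{itemize}
\end{prop}

At any given wealth, members of the low-status group spend weakly more on the status good, in line with \citet{CHR}. On average they spend less, because they are poorer. Individuals rise and fall within each group, while the ranking of the groups stays fixed. This result is about stationary equilibria only. We do not characterise transitions under risk.

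\section{Conclusion}\label{sec:conc}
Status substitution lets a group make up for low prestige by spending. When that spending comes out of capital with a positive net return, the remedy reproduces the disadvantage. In the model, if substitution is strong enough, ending discrimination does not end the inequality that it caused, even though the groups have the same preferences, wages and returns.

This matters for the choice between one-off and permanent policies. Under the conditions of Proposition~\ref{prop:all}, almost no one-off transfer leads to equality. By contrast, in a reciprocal game any policy that holds the after-tax gross return below one makes history irrelevant. We have not assessed the welfare costs of such policies. Endogenous prices, and transitions under risk, also remain open.

\appendix
\numberwithin{equation}{section}
\numberwithin{lem}{section}
\section{Proofs}\label{app}

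\begin{lem}\label{lem:pot}
Under Assumption~\ref{ass:rec} the game is reciprocal.
\end{lem}

\paragraph{Proof.} Write $Y=Y_A$. Let $u_j=1$ for $j$ in $A$ and $u_j=-Y$ for $j$ in $B$. By part (ii), the derivative of $s(Y_{\theta_j})$ with respect to $Y$ is $s'(Y)u_j$. Also $\partial Y/\partial x_\ell=2u_\ell/[J(\bar x_B+P_B)]$. So the Jacobian of $\lambda$ is $-H$, where
\begin{equation}\label{eq:H}
H=H_0+\alpha\,uu^\top,\qquad \alpha=\frac{2|s'(Y)|}{J(\bar x_B+P_B)},
\end{equation}
and $H_0$ is $\operatorname{diag}(|h_j''|)$ plus the Laplacian of the symmetric non-negative weights $G_{j\ell}d''(x_j-x_\ell)$. Thus $H$ is symmetric and positive definite on the convex set $\mathbb R^J_+$, which gives $\Phi$. Part (iii) and the boundedness of $s$ and $h_j'$ give the bounds. \hfill\qed

\begin{lem}\label{lem:kkt}
Let a dynasty maximise $\sum_t\delta^t[f_t(x_t)+v(k_t)]$ subject to~\eqref{eq:budget}, with each $f_t$ concave and differentiable. Take a feasible plan with finite payoff along which $f_t'(x_t)\in[\underline\lambda,\bar\lambda]\subset(0,\infty)$. It is optimal if and only if, for all $t$,
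\begin{equation}\label{eq:kkt}
f_t'(x_t)\le\mu_t:=\sum_{i\ge0}(\delta R)^iv'(k_{t+i}),\quad\text{with equality if }x_t>0 .
\end{equation}
There are positive constants $\underline k,\bar\mu,\bar k,n_0$, independent of $(f_t)$ and $k_{-1}$, such that every feasible plan satisfying these bounds on $f_t'$ and~\eqref{eq:kkt} has $k_t\ge\underline k$ and $\mu_t\le\bar\mu$ for $t\ge0$, and $k_t\le\bar k$ for $t\ge n_0$.
\end{lem}

\paragraph{Proof.} \textbf{Necessity.} If $x_t>0$, lower $x_t$ by $\varepsilon$ and raise every $k_{t+i}$ by $\varepsilon R^i$. Monotone convergence as $\varepsilon\downarrow0$ gives $\mu_t\le f_t'(x_t)$, and so $v'(k_t)\le\bar\lambda$. If $x_t=0$, then $k_t\ge y$. Hence $k_t\ge\underline k:=\min\{y,(v')^{-1}(\bar\lambda)\}$.

Now raise $x_t$ by $\varepsilon$ and lower $k_{t+i}$ by $\varepsilon R^i$. If $x_\tau>0$ for arbitrarily large $\tau$, end the perturbation by lowering $x_\tau$. This gives $f_t'(x_t)\le\mu_t+(\delta R)^{\tau-t}\bar\lambda$, and we let $\tau\to\infty$. Otherwise $k_\tau\ge Rk_{\tau-1}$ for all large $\tau$, so for small $\varepsilon$ we have $\varepsilon R^i\le k_{t+i}/2$ for all $i$. The perturbation can then continue forever, and dominated convergence gives $f_t'(x_t)\le\mu_t$.

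\textbf{Bounds.} As above, \eqref{eq:kkt} implies $k_t\ge\underline k$, so $\mu_t\le\bar\mu:=v'(\underline k)/(1-\delta R)$. Choose $k^\circ$ and $n_0$ with $v'(k^\circ)/(1-\delta R)+(\delta R)^{n_0}\bar\mu<\underline\lambda$. Since $\mu_t\ge\underline\lambda$, capital is below $k^\circ$ at least once in every $n_0$ consecutive periods. The budget constraint then gives $\bar k$.

\textbf{Sufficiency.} Note that
\begin{equation}\label{eq:euler}
\mu_t=v'(k_t)+\delta R\mu_{t+1}.
\end{equation}
By concavity and~\eqref{eq:kkt}, the gain up to date $\tau$ from another feasible plan $(x',k')$ is at most
\[
\sum_{t\le\tau}\delta^t\big[\mu_t(x_t'-x_t)+v'(k_t)(k_t'-k_t)\big]=\delta^{\tau+1}R\mu_{\tau+1}(k_\tau-k_\tau')\le\delta^{\tau+1}R\bar\mu k_\tau\to0 .\tag*{\qed}
\]

Because of the uniform bounds, condition~\eqref{eq:kkt} is preserved under pointwise limits of plans. We use this repeatedly.

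\paragraph{Theorem~\ref{thm:main}.} \textbf{Step 1: existence and uniqueness.} Consider a planner who maximises $\sum_t\delta^t[\Phi(x_t)+V(k_t)]$ subject to~\eqref{eq:budget}. The feasible set is convex, and compact in the product topology. Feasible plans are $O((1+t)\max\{1,R\}^t)$, so the terms of the objective have a summable upper bound and the objective is upper semicontinuous. It is finite at $k_t\equiv y/2$. So a maximiser exists, and it is unique because $V$ is strictly concave.

Applying Lemma~\ref{lem:kkt} to one coordinate at a time, the maximiser satisfies~\eqref{eq:kkt} for every $j$, with $f_t'(x_{jt})=\lambda_j(x_t)$. Conversely, the sufficiency argument, summed over $j$, shows that these conditions imply optimality for the planner. By Lemma~\ref{lem:kkt} the same conditions characterise equilibrium. This step is unchanged if $\Phi$ differs at finitely many dates.

\textbf{Step 2: the identity.} Let $k\in\mathcal K$, $k'\ge0$ and $x=y+Rk-k'\ge0$. Then $(R-1)x=R\hat x(k)-\hat x(k')$, which we can write as a convex combination:
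\[
\hat x(k)=\tfrac{R-1}{R}\,x+\tfrac1R\,\hat x(k')\ \text{ if }R>1,\qquad
\hat x(k')=(1-R)\,x+R\,\hat x(k)\ \text{ if }R<1 .
\]
In both cases $k'\in\mathcal K$, and strict concavity of $\Phi$ gives
\[
D(k,k'):=\frac{R\,\Phi(\hat x(k))-\Phi(\hat x(k'))}{R-1}-\Phi(x)\ge0,
\]
with equality if and only if $k'=k$. Substituting for each $\Phi(x_t)$ and collecting terms gives~\eqref{eq:identity}.

\textbf{Step 3: limit points.} Take an equilibrium starting in $\mathcal K$, and set
\[
W_t=(1-\delta)\sum_{i\ge0}\delta^i\big[\Psi(k_{t+i+1})-D(k_{t+i},k_{t+i+1})\big].
\]
This is bounded by Lemma~\ref{lem:kkt}. The continuation from $k_t$ is optimal for the planner, and staying at $k_t$ is feasible. So~\eqref{eq:identity} gives $W_t\ge\Psi(k_t)$. Therefore
\begin{equation}\label{eq:lyap}
W_{t-1}=(1-\delta)\big[\Psi(k_t)-D(k_{t-1},k_t)\big]+\delta W_t\le W_t-(1-\delta)D(k_{t-1},k_t).
\end{equation}
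It follows that $\sum_tD(k_{t-1},k_t)<\infty$, and by compactness $k_t-k_{t-1}\to0$. The limit points of a bounded sequence with vanishing steps form a connected set. Passing to the limit in~\eqref{eq:kkt} shows that each limit point $k$ is a steady state. Also $\Psi(k)=\lim_tW_t\ge W_{-1}\ge\Psi(k_{-1})$.

Now $\partial_j\Psi(k)=v_j'(k_j)-(1-\delta R)\lambda_j(\hat x(k))$. By~\eqref{eq:kkt}, a vector $k\in\mathcal K$ is a steady state if and only if $\partial_j\Psi(k)\ge0$ for all $j$, with equality when $\hat x_j(k)>0$. If $R>1$, then $\mathcal K=\mathbb R^J_+$ and $\hat x\gg0$. This proves (ii).

\textbf{Step 4: part (i).} If $R<1$, then $\Psi$ is strictly concave, and the conditions just stated characterise its maximiser $k^\dagger$ on the box $\mathcal K$. From any initial vector we have $\hat x(k_t)\ge R\hat x(k_{t-1})$, so all limit points lie in $\mathcal K$. By shifting time and taking a subsequence, any limit point lies on a bounded path $(k_t)_{t\in\mathbb Z}$ in $\mathcal K$ that satisfies~\eqref{eq:kkt}. Inequality~\eqref{eq:lyap} holds along this path, so the argument of Step 3 shows that both of its ends converge to $k^\dagger$. Then $W_t$ has the same limit at both ends, so $D$ vanishes throughout and the path is constant at $k^\dagger$.

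\textbf{Step 5: local behaviour.} Let $R>1$ and let $k^\dagger$ be a regular steady state. Near it consumption is positive and $\nabla\Phi$ is invertible. So $\mu_t=\nabla\Phi(x_t)$, \eqref{eq:budget} and~\eqref{eq:euler} define a $C^1$ map $(k_{t-1},\mu_t)\mapsto(k_t,\mu_{t+1})$.

Let $H=-\nabla^2\Phi$ and $N=-\nabla^2V$ at the steady state. Both are positive definite, so there is a basis $e_1,\dots,e_J$ with $Ne_i=\nu_iHe_i$ and $\nu_i>0$. Since $\nabla^2\Psi=\kappa H-N$, regularity means that no $\nu_i$ equals $\kappa$, and $k^\dagger$ is a local maximum if and only if every $\nu_i>\kappa$. The linearised map has eigenvector $(e_i,-(R-z)He_i)$ with eigenvalue $z$ whenever $p_{\nu_i}(z)=0$, where
\begin{equation}\label{eq:poly}
p_\nu(z)=(R-z)(1-\delta Rz)-\nu z .
\end{equation}
This convex quadratic has $p_\nu(0)>0>p_\nu(R)$. So one root exceeds $R$, and the other, $z(\nu)$, lies in $(0,R)$. As $p_\nu(1)=\kappa-\nu$, the number $z(\nu)-1$ has the sign of $\kappa-\nu$. This accounts for all $2J$ eigenvalues, and none has modulus zero or one.

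The stable manifold theorem for hyperbolic fixed points \citep[Section~6.2]{KH} now applies. The points whose forward orbits stay near the fixed point form a $C^1$ manifold $\mathcal M$. It is tangent to the span of the eigenvectors with $z<1$, and orbits on it converge at a uniform geometric rate. If $k^\dagger$ is a local maximum, $\mathcal M$ is a graph over a neighbourhood of $k^\dagger$. Its orbits satisfy~\eqref{eq:kkt}, so they are the equilibria, and $k^\dagger$ is stable.

\textbf{Step 6: null sets.} Otherwise $\dim\mathcal M<J$. A regular steady state is isolated, so by (ii) an equilibrium with $k^\dagger$ as a limit point converges to it. Then $(k_{n-1},\mu_n)\in\mathcal M$ for some $n$. Fix integers $n$ and $r$, and consider all such equilibria with $|k_{-1}|\le r$. Their values of $x_t$ lie in a compact convex set on which $\Phi$ is strongly concave, with some modulus $a>0$. Their values of $k_t$, $t\ge0$, lie in a compact set on which $\nabla V$ is Lipschitz.

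For two of these equilibria, \eqref{eq:kkt} gives
\[
\big(\nabla\Phi(x_t)-\mu_t-\nabla\Phi(x_t')+\mu_t'\big)\cdot(x_t-x_t')\ge0,
\]
and so $|x_t-x_t'|\le|\mu_t-\mu_t'|/a$. With~\eqref{eq:euler} and $k_{t-1}=(x_t+k_t-y)/R$, this makes $(k_{t-1},\mu_t)$ a Lipschitz function of $(k_t,\mu_{t+1})$. So the initial vectors form a Lipschitz image of a subset of $\mathcal M$, which has measure zero in $\mathbb R^J$. Taking the union over $n$ and $r$ proves (iii).

\textbf{Step 7: part (iv).} The $C^1$ map $(k,y)\mapsto\nabla\Psi$ has an invertible derivative in $y$, so its zero set is a $J$-dimensional $C^1$ manifold. By Sard's theorem, almost every $y$ is a regular value of the projection of this manifold onto $y$. For such $y$ all steady states are regular. The steady states form a compact set, because $v_j'(k_j)/(1-\delta R)\in[\underline\lambda,\bar\lambda]$ at each. So if all are regular there are finitely many, and (ii) and (iii) complete the proof. \hfill\qed

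\paragraph{Remark~\ref{rem:cycle}.} Let each group be a directed triangle, with $G_{j,j+1}=1$ and indices modulo $3$. Take $h$, $v$ and $d$ to be quadratic near a steady state $(k^*,x^*)$ in which all dynasties are equal. Let $z=e^{2\pi i/n}$. The number $q=(R-z)(1-\delta Rz)/z$ has imaginary part $-R(1-\delta)\sin(2\pi/n)$, and $q\to\kappa>0$ as $n\to\infty$. So for large $n$ we can choose $|h''|>0$, $d''>0$ and a non-real cube root of unity $\varpi$ such that $|h''|+d''(1-\varpi)=|v''|/q$. In each group set $k_{jt}=k^*+\varepsilon\operatorname{Re}(z^t\varpi^j)$ for $t\ge-1$. Group averages are constant, so $Y=1$. For small $\varepsilon$ consumption is positive, and the chosen equality is exactly~\eqref{eq:euler} with $\mu_{jt}=\lambda_j(x_t)$. Lemma~\ref{lem:kkt} shows that this periodic path is an equilibrium. \hfill\qed

\paragraph{Theorem~\ref{thm:caste}.} On a group-symmetric path marginal dissonance is $d'(0)=0$. So by Lemma~\ref{lem:kkt}, such a path is an equilibrium if and only if each group satisfies~\eqref{eq:kkt} with marginal utility $\lambda_{\theta t}=h'(x_{\theta t})+s(Y_{\theta t})$. The bounds in that lemma do not depend on the episode.

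\textbf{Step 1: existence.} Take any sequences $s_{\theta t}\in[\inf s,\sup s]$. The problem with $f_t(x)=h(x)+s_{\theta t}x$ has a unique solution, as in Step 1 above. The solution is continuous in the product topology, because~\eqref{eq:kkt} is preserved under limits. The two solutions generate new sequences $s(Y_{\theta t})$. This is a continuous self-map of a compact convex set, and the Schauder--Tychonoff theorem gives a fixed point.

\textbf{Step 2: sign restrictions.} Let $g_t=x_{At}-x_{Bt}$ and $m_t=\mu_{Bt}-\mu_{At}$. Then
\begin{equation}\label{eq:diff}
R\Delta_{t-1}=\Delta_t+g_t,\qquad m_t=\big[v'(k_{Bt})-v'(k_{At})\big]+\delta Rm_{t+1},
\end{equation}
and the term in brackets has the sign of $\Delta_t$. If $g_t>0$, then $x_{At}>0$ and $Y_{At}>1$, so $\mu_{At}=\lambda_{At}<\lambda_{Bt}\le\mu_{Bt}$. From date $T$ on the groups can be interchanged. Thus
\begin{equation}\label{eq:signs}
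g_t>0\Rightarrow m_t>0\ \text{ for all }t,\qquad g_t<0\Rightarrow m_t<0\ \text{ for }t\ge T .
\end{equation}
Let $t\ge T$, and suppose $\Delta_{t-1}\le0$ and $m_t>0$. Then $g_t\ge0$, so $\Delta_t\le0$ and $m_{t+1}\ge m_t/(\delta R)$. Iterating makes $m$ unbounded, a contradiction. By this and its mirror image, for $t\ge T$,
\begin{equation}\label{eq:cone}
\Delta_{t-1}\le0\Rightarrow m_t\le0\text{ and }g_t\le0,\qquad \Delta_{t-1}\ge0\Rightarrow m_t\ge0\text{ and }g_t\ge0 .
\end{equation}
In particular, once the episode is over, a zero gap stays at zero.

\textbf{Step 3: part (i).} Suppose $\Delta_\tau\le0$ for some $\tau\ge T-1$. Then $m_{\tau+1}\le0$. Whenever $\Delta_t\le0$ and $m_{t+1}\le0$, \eqref{eq:diff} and~\eqref{eq:signs} give $m_t\le0$, $g_t\le0$ and $\Delta_{t-1}\le0$. So $\Delta_t\le0$ and $g_t\le0$ for all $t\le\tau$. Since $\Delta_{-1}=0$, \eqref{eq:diff} forces all of these to be zero. By Step 2, the groups then follow the same plan forever.

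At a date with $P_{At}>P_{Bt}$ we now have $\lambda_{At}<h'(x_t)+s(1)<\lambda_{Bt}\le\mu_t$, so $x_t=0$. At every other date $Y=1$. Hence the common plan satisfies~\eqref{eq:kkt} for $f_t(x)=h(x)+s(1)x$. The unique such plan from $k^*$ is constant and has $x_t=x^*>0$. This contradiction proves (i). By~\eqref{eq:diff} and~\eqref{eq:cone}, we also have $\rho_t:=\Delta_t/\Delta_{t-1}\in(0,R]$ for $t\ge T$.

\textbf{Step 4: the growth rate of small gaps.} Let $a=|h''(x^*)|+2|s'(1)|/(x^*+P)$ and $\nu=|v''(k^*)|/a$. Let $z=z(\nu)$ be the smaller root of~\eqref{eq:poly}. Then $z-1$ has the sign of $\kappa-\nu$, which is the sign of $\Lambda-1$.

\emph{Claim. For each $\varepsilon>0$ there are $\eta>0$ and $n_1$ such that, in every episode and every group-symmetric equilibrium, $t\ge T+n_1$ and $\Delta_t<\eta$ imply $|\rho_t-z|<\varepsilon$.}

Suppose not. Then there are episodes, equilibria and dates $t_n\ge T_n+n$ with $\Delta_{t_n}\to0$ and $|\rho_{t_n}-z|\ge\varepsilon$. Shift $t_n$ to date $0$. Along a subsequence, the plans and the ratios converge at every date in $\mathbb Z$. The limit is bounded and satisfies~\eqref{eq:kkt} with equal prestige. It has $\Delta_0=0$, and so $\Delta_t=0$ for $t\ge0$. Then $m_0=0$, so $g_0=0$ by~\eqref{eq:signs}, and $\Delta_{-1}=0$. Repeating this, the groups follow a common path $(k_t)_{t\in\mathbb Z}$ with marginal utility $\lambda(x)=h'(x)+s(1)$.

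This path is constant at $k^*$. To see why, let $K=\sup_tk_t$. After a further shift and limit we may assume $k_0=K$. Then $x_0\le\hat x(K)\le x_1$ and $x_1>0$, so $\mu_0\ge\lambda(\hat x(K))\ge\mu_1$. By~\eqref{eq:euler}, $v'(K)\ge(1-\delta R)\lambda(\hat x(K))$, which means $K\le k^*$. At the infimum we have $x_0>0$ and the inequalities are reversed, so $\inf_tk_t\ge k^*$.

So at each fixed date, consumption is positive for large $n$. The function $\lambda_B-\lambda_A$ is $C^1$ and vanishes when $x_A=x_B$. By the mean value theorem, $m_t=(a+o(1))g_t$ and $v'(k_{Bt})-v'(k_{At})=(\nu a+o(1))\Delta_t$. Substitute into~\eqref{eq:diff}, divide by $\Delta_{t-1}$ and let $n\to\infty$. The limiting ratios lie in $[0,R]$ and satisfy
\[
\rho_t=\frac{R}{1+\nu+\delta R(R-\rho_{t+1})}.
\]
The right side increases in $\rho_{t+1}$. Taking the infimum over $t$ gives $p_\nu(\inf_t\rho_t)\le0$, and taking the supremum gives $p_\nu(\sup_t\rho_t)\ge0$. On $[0,R]$, the polynomial $p_\nu$ is positive below $z$ and negative above it. So $\rho_t=z$ for all $t$. This contradicts $|\rho_0-z|\ge\varepsilon$ and proves the claim.

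\textbf{Step 5: part (ii).} Choose $\varepsilon$ with $z-\varepsilon>1$, and let $t_1=T+n_1$. If $t\ge t_1$ and $\Delta_t<\eta$, then $\Delta_{t-1}<\Delta_t/(z-\varepsilon)<\eta$. Iterating backwards gives $(z-\varepsilon)^{t-t_1+1}\Delta_{t_1-1}<\eta$. Since $\Delta_{t_1-1}>0$, this fails for all large $t$. So we can take $\underline\Delta=\eta$.

\textbf{Step 6: part (iii).} Choose $\varepsilon$ with $z+\varepsilon<1$, and let $t_1=T+n_1$. If $t\ge t_1$ and $\Delta_{t-1}<\eta/R$, then $\Delta_t<\eta$, and so $\Delta_t<(z+\varepsilon)\Delta_{t-1}$. It therefore suffices to show that $\Delta_{t_1-1}<\eta/R$ for mild episodes. If not, take a limit as prestige tends to $P$ at every date. This gives an equilibrium without discrimination that has $\Delta_{-1}=0$ and $\Delta_{t_1-1}>0$, contradicting Step 2 with $T=0$. \hfill\qed

\paragraph{Proposition~\ref{prop:all}.} Let $\psi(k)=v'(k)-(1-\delta R)h'(\hat x(k))$, so that $\psi'=-\phi$. At a steady state,
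\[
\psi(k_j)=(1-\delta R)\Big[s(Y_{\theta_j})-\sum_\ell G_{j\ell}\,d'\big((R-1)(k_j-k_\ell)\big)\Big].
\]
Every $k_j$ lies in the compact interval in the statement. Let $\underline\phi$ be the minimum of $\phi$ there. Fix a group, and let $\tilde k_j$ be the deviation of $k_j$ from the group's mean. Multiply by $\tilde k_j$ and sum over the group. Using the symmetry of $G$,
\[
\underline\phi\sum_j\tilde k_j^2\le-\sum_j\psi(k_j)\tilde k_j\le\frac{\kappa\sup d''}{2}\sum_{j,\ell}G_{j\ell}(k_j-k_\ell)^2\le2\kappa\bar G\sup d''\sum_j\tilde k_j^2 .
\]
So $\tilde k=0$, and every steady state is constant within groups. The only one with $k_A=k_B$ is equality.

At equality, \eqref{eq:H} gives
\begin{equation}\label{eq:hess}
\nabla^2\Psi=\phi(k^*)\Big[\beta L+\frac{\Lambda}{J}\,\xi\xi^\top-I\Big],
\end{equation}
where $\xi$ is $1$ on $A$ and $-1$ on $B$, and $\beta$ and $L$ are as in Section~\ref{sec:structure}. Segregation gives $L\xi=0$, and moderate conformity gives $\beta\|L\|\le2\beta\bar G<1$. So the Hessian has a positive eigenvalue on $\xi$ and is negative definite on its orthogonal complement. Equality is therefore regular and is not a local maximum.

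The other steady states form a compact set, on which $|k_A-k_B|\ge2\underline\Delta$ for some $\underline\Delta>0$. By Theorem~\ref{thm:main}(ii) and (iii), from almost every initial vector the limit points form a connected subset of this set. \hfill\qed

\paragraph{Proposition~\ref{prop:perm}.} Use the notation of~\eqref{eq:H}, and let $Q=N-\kappa H_0$. By Theorem~\ref{thm:main}(iii), the matrix $-\nabla^2\Psi=Q-\kappa\alpha uu^\top$ is positive definite. So $Q$ is positive definite and $q:=\kappa\alpha\,u^\top Q^{-1}u$ lies in $(0,1)$. By regularity the steady state is differentiable in $P_A$. Let dots denote these derivatives, so that $\dot x=(R-1)\dot k$. Differentiating $\nabla V=(1-\delta R)\lambda$ and the definition of $Y$ gives
\[
Q\dot x=\kappa|s'(Y)|\,\dot Y\,u,\qquad (\bar x_B+P_B)\,\dot Y=1+\tfrac2J\,u^\top\dot x .
\]
Hence $\dot Y=1/[(1-q)(\bar x_B+P_B)]$, which exceeds the direct effect $1/(\bar x_B+P_B)$. Segregation makes $Q$ block diagonal, with blocks $Q_A$ and $Q_B$. So the sum of $\dot x_j$ over $A$ has the sign of $\mathbf 1^\top Q_A^{-1}\mathbf 1>0$, and the sum over $B$ has the sign of $-Y\mathbf 1^\top Q_B^{-1}\mathbf 1<0$. \hfill\qed

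\paragraph{Proposition~\ref{prop:structure}.} Apply Lemma~\ref{lem:pot} to each division and average the potentials. The game is reciprocal, and~\eqref{eq:hess} holds with $\xi\xi^\top$ replaced by the average of $\xi^m(\xi^m)^\top$. If $\Lambda^*<1$, equality is a regular local maximum, so it is stable. If $\Lambda^*>1$, there are arbitrarily close points with higher $\Psi$. By Theorem~\ref{thm:main}(ii), equilibria from those points do not converge to equality.

For (i), strengthening a link adds a positive semidefinite matrix to $L$. When $M=1$, the Rayleigh quotient at $\xi$ is $\Lambda+\beta\,\xi^\top L\xi/J=\Lambda+2\beta\omega$. For (ii), let $\Xi$ have columns $\xi^m$. Then $\Xi\Xi^\top/J$ has the same non-zero eigenvalues as the correlation matrix $\Xi^\top\Xi/J$. \hfill\qed

\paragraph{Proposition~\ref{prop:risk}.} Multiplying all quantities by $s(Y)^{-1/\gamma}$ turns the problem with $s=1$ into the problem with $s=s(Y)$, and multiplies utility by a positive constant. So we first take $s=1$.

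\textbf{Step 1: first-order conditions.} Let $\mathcal V$ be the value function, which is concave. Saving the fraction $\zeta$ and buying no status goods gives $\mathcal V(w)\ge-Cw^{1-\gamma}$ for some finite $C>0$, because $\delta\,\E(\zeta\tilde R)^{1-\gamma}=\zeta<1$. Since $\delta\,\E\tilde R<1$, we have $\E\sum_t\delta^tx_t\le w$, and so $\mathcal V(w)\le w+w^{1-\gamma}/(1-\gamma)$. The tails of $\E\sum_t\delta^tx_t$ are uniformly small, so optimal plans exist by compactness and upper semicontinuity. They have $c>0$ and $k>0$.

A concave function that is touched from below by a differentiable one is differentiable at the point of contact \citep{BeS}. Varying $c$ therefore gives $\mathcal V'(w)=c(w)^{-\gamma}$. With $F(k)=\delta\,\E\mathcal V(\tilde Rk)$, the first-order conditions are
\[
c^{-\gamma}=F'(k)=\delta\,\E\big[\tilde R\,c(\tilde Rk)^{-\gamma}\big]\ge1,\quad\text{with equality if }x>0 .
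\]
The upper bound on $\mathcal V$ gives $F'(0+)=\infty$ and $F'(\infty)\le\delta\,\E\tilde R<1$. So $\{k:F'(k)=1\}$ is a compact interval $[b_1,b]$ with $b_1>0$, and optimal choices satisfy $c\le1$ and $k\le b$. Let $\underline R$ be the lowest return. Then $\mathcal V'(\underline Rk)\ge F'(k)/(\delta\,\E\tilde R)>1$, so no status goods are bought immediately after it.

\textbf{Step 2: $b_1=b$.} Otherwise, from wealth $1+b$ there are optimal plans that save $b_1$ and $b$. By strict concavity they have the same ordinary consumption after every history. Follow the history on which every return is $\underline R$. Neither plan buys status goods after date $0$. So $\sum_{t\ge1}c_t/\underline R^t\le b_1$, while the second plan has $\underline R^t(b-b_1)\le w_t\le1+b$. Hence $c_t/w_t\to0$. But concavity gives
\[
c(w)^{-\gamma}\le\frac{\mathcal V(w)-\mathcal V(w/2)}{w/2}\le2+2^\gamma Cw^{-\gamma},
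\]
so $c(w)/w$ is bounded away from zero on $(0,1+b]$. This is a contradiction. The policy is therefore unique, and $x=\max\{w-\bar w,0\}$ with $\bar w=1+b$.

\textbf{Step 3: the invariant distribution.} Let $m=\sup_wc(w)/w\in(0,1]$. The first-order condition gives $c\le mk/\zeta\le m(w-c)/\zeta$. So $m\le m/(m+\zeta)$, which means $m\le1-\zeta$. Thus
\[
\min\{\zeta\tilde R_{t+1}k_t,\,b\}\le k_{t+1}\le b .
\]
Until capital reaches $b$, its logarithm lies above a random walk with positive drift. So capital reaches $b$ in finite expected time from every state, including $b$ itself. A Markov chain with such a state has a unique invariant distribution, which gives that state positive mass.

At $k=b$ we have $1=c\le mb/\zeta$, so $\bar w\le b/\zeta$. By~\eqref{eq:risk}, the highest return exceeds $1/\zeta$. So from $b$, status goods are bought after the highest return and not after the lowest. The invariant wealth distribution is therefore non-degenerate, and average status consumption $\chi$ is positive and finite. Rescaling gives (i) and (ii).

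\textbf{Step 4: part (iii).} Stationary equilibria correspond to the solutions $Y=Y_A$ of
\[
Y=\frac{\chi\,s(Y)^{-1/\gamma}+P}{\chi\,s(1/Y)^{-1/\gamma}+P}.
\]
The right side is continuous and bounded. At $Y=1$ it equals one and has slope $\frac{2\sigma}{\gamma}\cdot\frac{\bar x}{\bar x+P}>1$. So there is a solution with $Y>1$. There, $A$'s wealth distribution is $B$'s scaled by $[s(1/Y)/s(Y)]^{1/\gamma}>1$. \hfill\qed

\end{document}
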